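# Online and Stochastic Optimization with Singular Losses: A Minimax Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Many convex losses in learning and resource allocation blow up at the boundary of their domain. We determine how much regret such a singularity causes. Take any class of convex losses on a convex body that contains the small linear functions and whose values grow like $\mathrm{dist}^{-\alpha}$ at the boundary. We show that its minimax regret over $T$ rounds has exponent $\max\{1/2,\alpha/(1+\alpha)\}$. Thus $\sqrt T$ regret persists for all $\alpha<1$, whereas uniform guarantees based on Riemann–Lipschitz or relative Lipschitz continuity deteriorate for every $\alpha>0$. On the interval, the ball and the cylinder, we find the minimax regret up to universal constants for every singularity profile and every horizon. The three answers differ. On the ball, $\mathcal O(\sqrt T)$ regret is possible *if and only if the singularity is integrable*, and one mirror descent method attains it without being told the metric. In stochastic optimization, these gains disappear if only the mean loss is convex.

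## 1 Introduction

The regret of online convex optimization is well understood for Lipschitz losses: it is of order $\sqrt T$, and mirror descent attains this rate. Many natural losses are not Lipschitz. Poisson likelihoods, fairness utilities, queueing delays and importance sampling variances all diverge at the boundary of the feasible region.

Antonakopoulos, Belmega and Mertikopoulos [2] proposed to measure such losses in a Riemannian metric that blows up with them. Given a regularizer that is strongly convex for this metric, they obtain $\mathcal O(\sqrt T)$ regret against each fixed comparator, with a constant that depends on the regularizer's value there. However, once gradients can grow like the inverse distance to the boundary, every such regularizer is unbounded. The best action in hindsight may approach the boundary as $T$ grows, so the worst-case regret remains undetermined. The lower bound invoked in [2] comes from the Lipschitz case and does not involve the singularity. This leaves a basic question open: *which singularities make online learning harder, and by how much?*

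**Our approach and contributions.** A Riemannian bound on the gradient treats all directions alike, but convexity does not. A convex loss can have a large subgradient $v$ at $x$ only if $v$ cuts off a thin cap of the domain. In that case $\langle v,x\rangle$ is comparable to the size $\lambda$ of $v$. A learner who stays a fraction $\varepsilon$ inside the domain therefore gains about $\varepsilon\lambda$ in that round. The instability of mirror descent costs about $\lambda^2/h''$, where $h$ is the regularizer, so curvature $h''\approx\lambda/\varepsilon$ is enough. The regularizer only needs to match the *square root* of the metric.

We build such regularizers on every convex body, and we prove lower bounds from trees of caps. This yields:

1. The minimax regret exponent of every locally bounded class of convex losses containing the small linear functions (Theorem 1).
2. The minimax regret up to universal constants, for every singularity profile, on the interval, the ball and the cylinder (Theorem 2). Up to dimension factors, the interval is the easiest convex body and the cylinder is the hardest.
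3. An integral test for $\mathcal O(\sqrt T)$ regret on the ball, and one algorithm that achieves this rate whenever it is achievable (Theorem 3).
4. A polynomial separation between convex samples and a convex mean in stochastic optimization (Theorem 4).

When gradients may grow like $\mathrm{dist}^{-p}$, the rates are as follows.

| | $1<p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|
| Best possible from the bounds of [2, 20] (Remark 2) | $T^{1-1/(2p)}$ | $T^{3/4}$ | $T^{1-1/(2p)}$ |
| Minimax regret, interval | $\sqrt T$ | $\sqrt T$ | $T^{1-1/p}$ |
| Minimax regret, ball ($d\ge2$) | $\sqrt T$ | $\sqrt{T\log T}$ | $T^{1-1/p}$ |
| Minimax regret, cylinder | $\sqrt T$ | $\sqrt{T\log T}$ | $T^{1-1/p}(\log T)^{1/p}$ |

**Related work.** The closest works are [2] and that of Zhou et al. [20], who proved regret bounds under the relative continuity condition of Lu [11]. Antonakopoulos and Mertikopoulos [3] adapt to unknown constants in such conditions once the regularizer is given. Jacobsen and Cutkosky [9] treat gradients that grow at infinity. Special singular losses have their own algorithms, including the logarithmic loss [14] and importance sampling variances [5].

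Self-concordant barriers entered online learning through Abernethy et al. [1]. Rakhlin and Sridharan [15] used them to obtain $\sqrt T$ regret up to logarithms when the *values* of the losses are bounded. Very recently, Sakaue [17] proved optimal small-loss bounds for Lipschitz convex losses. Inserting the Lipschitz constant of a truncated domain and a comparator loss of order $T$ into those bounds gives $T^{1-1/(p+2)}$ in our setting, in fixed dimension.

Several of our tools have precedents. Shrinking the domain goes back to Flaxman et al. [7], and He and Zhang [8] recently exploited the resulting margin for bounded losses with bandit feedback. Our cancellation is a self-bounding argument in the spirit of [18], with $\langle v,x\rangle$ in place of the loss. The lower bounds use the block argument for shattered trees [4, 16]. Zhang [19] also uses geometrically decreasing scales along a boundary, for alternating regret. Our treatment of unexpectedly large gradients is a variant of the clipping in [6].

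## 2 Problem setup

Let $\mathcal K\subset\mathbb R^d$ be a compact convex set with nonempty interior $\mathcal X$, and let $\mathcal F$ be a class of convex functions $\mathcal X\to\mathbb R$. In each round $t=1,\dots,T$:

1. The learner picks $X_t\in\mathcal X$.
2. A loss $f_t\in\mathcal F$ is revealed, and the learner pays $f_t(X_t)$.

The regret against $u\in\mathcal X$ and the minimax regret are

$$\mathrm{Reg}_u(T)=\sum_{t=1}^T[f_t(X_t)-f_t(u)],\qquad V_T(\mathcal F)=\inf_{\text{learner}}\ \sup_{f_1,\dots,f_T\in\mathcal F}\ \sup_{u\in\mathcal X}\ \mathrm{Reg}_u(T).$$

*Remark 1.* We take learners to be deterministic, which loses nothing by Jensen's inequality. Our lower bounds let the learner see all of $f_t$. Our algorithms use only one subgradient $v_t\in\partial f_t(X_t)$.

With $0\in\mathcal X$, define

$$\Theta=\Big\{\theta:\max_{x\in\mathcal K}\langle\theta,x\rangle=1\Big\},\qquad a_\theta(x)=1-\langle\theta,x\rangle,\qquad \delta(x)=\min_{\theta\in\Theta}a_\theta(x).$$

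We call $\{x\in\mathcal K:a_\theta(x)\le w\}$ a *cap of width* $w$. The *depth* $\delta(x)$ is comparable to the distance from $x$ to the boundary, and $\mathcal K_\varepsilon:=(1-\varepsilon)\mathcal K=\{\delta\ge\varepsilon\}$. For each $\theta\in\Theta$, fix $x_\theta\in\mathcal K$ with $a_\theta(x_\theta)=0$.

We place the origin at the minimizer of a $\nu$-self-concordant barrier $\beta$ for $\mathcal K$, with $\beta(0)=0$. We need two standard properties of such barriers [13, Theorem 2.1.1 and Proposition 2.3.2]. For all $x\in\mathcal X$ and $\theta\in\Theta$,

$$\nabla^2\beta(x)\succeq\frac{\theta\theta^\top}{a_\theta(x)^2},\qquad 0\le\beta(x)\le\nu\log\frac1{\delta(x)}.\tag{1}$$

The first says that the Dikin ellipsoid lies in $\mathcal K$. The universal barrier allows $\nu=d$ on every body [10], and on a centrally symmetric body its minimizer is the center.

**A note on notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. Following [2], $\mathrm{RL}(g)$ is the class of convex $f$ with $|f(x)-f(x')|\le\mathrm{dist}_g(x,x')$, where $g$ is a continuous Riemannian metric on $\mathcal X$.

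## 3 Singularity profiles

**Definition 1.** A *profile* is a continuous nonincreasing function $\phi:(0,\infty)\to[1,\infty)$ with $\phi=1$ on $[1/2,\infty)$. Its *metric* and its *envelope* are

$$g_\phi(x)=\phi(\delta(x))^2I,\qquad B(s)=1+\int_s^1\phi(r)\,dr\quad(0<s\le1).$$

The metric $g_\phi$ is the one recommended in [2] for gradients of size $\phi(\delta(x))$. The condition on $[1/2,\infty)$ fixes the unit of loss.

**Example 1.** For $p>1$, the profile $\phi_p(s)=\max\{1,(2s)^{-p}\}$ has an envelope of order $s^{1-p}$. The case $p=2$ corresponds to losses with a $1/x$ singularity, such as queueing delays and importance sampling variances.

We compare $\mathrm{RL}(g_\phi)$ with a larger class and a smaller one. The *envelope class* $\mathcal E_\phi$ consists of all convex $f$ with

$$f(x)-\inf f\le B(\delta(x))\qquad\text{for all }x\in\mathcal X.$$

The *hinge class* $\mathcal H_\phi$ consists of the convex functions

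$$\ell_{\theta,w,\zeta}=(a_\theta-w)_++\zeta\,(w-a_\theta)_+,\qquad \theta\in\Theta,\quad 0<w\le1,\quad -1\le\zeta\le\phi(w).\tag{2}$$

**Proposition 1.** *If $\mathbb B\subseteq\mathcal K\subseteq\rho\mathbb B$, then $\mathcal H_\phi\subseteq\mathrm{RL}(g_\phi)\subseteq\rho\,\mathcal E_\phi$. If $\mathcal K=-\mathcal K$, then $\mathcal H_\phi\subseteq\mathcal E_\phi$.*

The proof is in Appendix A. We will prove upper bounds for $\mathcal E_\phi$ and lower bounds for $\mathcal H_\phi$.

Given a nonzero subgradient $v$ at $x$, we always write $v=\lambda\theta$ with $\lambda>0$ and $\theta\in\Theta$, and we set $w=a_\theta(x)$. Thus $w$ is the width of the cap that $v$ cuts off at $x$.

**Lemma 1.** *If $f\in\mathcal E_\phi$ and $\lambda\theta\in\partial f(x)$, then*

$$f(x)-\inf f+\lambda(w-s)\le B(s)\qquad\text{for all }s\in(0,1].\tag{3}$$

*Proof.* The point $z=(1-s)x_\theta$ has $a_\theta(z)=\delta(z)=s$. Hence $f(x)+\lambda(w-s)\le f(z)\le\inf f+B(s)$. ∎

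The *scale* of a width $w$ is the least integer $k\ge0$ with $2^{-k}\le w$. Put

$$m_k=2^{-k}B(2^{-k-1}).$$

If $w$ has scale $k$, then (3) with $s=2^{-k-1}\le w/2$ gives

$$\lambda w\le2^{k+1}m_k,\qquad f(x)-\inf f\le2^km_k.\tag{4}$$

## 4 Algorithms

### 4.1 Regularization

Our regularizers have one component for each scale.

**Definition 2.** A nonnegative convex $C^2$ function $H$ on $\mathcal X$ is a *cap potential of scale $k$* if

$$\nabla^2H(z)\succeq\theta\theta^\top/w^2$$

whenever $\theta\in\Theta$, the width $w\in a_\theta(\mathcal X)$ has scale $k$, and $a_\theta(z)\le3w/2$.

**Lemma 2.**

a) *On the unit ball, $H_k(z)=75\exp\big(-2^k(1-|z|^2)/6\big)$ is a cap potential of scale $k$, and $H_k\le75$.*

b) *On any body, $G_k(z)=7\beta\big(z/(1+2^{-k})\big)$ is a cap potential of every scale $j\le k$, and $G_k\le5\nu(k+1)$.*

### 4.2 Algorithms and feedback structure

Fix an integer $n\ge1$ and let $\varepsilon=2^{-n}$. Given convex $C^2$ functions $0\le h_1\le h_2\le\cdots$, we run lazy mirror descent on the shrunken body:

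$$X_t\in\arg\min_{x\in\mathcal K_\varepsilon}\Big\{\sum_{s<t}\langle v_s,x\rangle+h_t(x)\Big\}.\tag{OMD}$$

The step size is included in $h_t$. Every width encountered is at least $\varepsilon$, so its scale is at most $n$.

Say that round $t$ is *absorbed* if $v_t=0$, or if

$$\nabla^2h_t(z)\succeq\frac{2\lambda}{\varepsilon\max\{1,w\}}\,\theta\theta^\top\qquad\text{for all }z\in\mathcal K_\varepsilon\text{ with }a_\theta(z)\le3w/2.\tag{5}$$

This requirement is linear in $\lambda$. The corresponding requirement in [2, 11, 20] is quadratic.

**Proposition 2.** *Let $f_1,\dots,f_T\in\mathcal E_\phi$.*

a) *A round of scale $k$ is absorbed if $h_t-(8m/\varepsilon)H$ is convex for some cap potential $H$ of scale $k$ and some $m$ with $\lambda w\le2^{k+1}m$.*

b) *If every round is absorbed, then $\mathrm{Reg}_u(T)\le2\max_{\mathcal K_\varepsilon}h_T+6\varepsilon T$ for all $u\in\mathcal X$.*

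By (4), the following time-independent regularizers absorb every round, on the ball and on a general body respectively:

$$h=\frac8\varepsilon\sum_{k=0}^nm_kH_k,\qquad\qquad h=\frac8\varepsilon\sum_{k=0}^n(\bar m_k-\bar m_{k+1})G_k.\tag{6}$$

Here $\bar m_k=\max_{k\le j\le n}m_j$ and $\bar m_{n+1}=0$. In the second formula, the terms with $k\ge j$ are all cap potentials of scale $j$, and their weights add up to $\bar m_j\ge m_j$. On the ball $h$ is radial, so each update is a scalar minimization.

## 5 Analysis and results

### 5.1 Regret analysis

Our first result covers arbitrary loss classes. Define

$$B_{\mathcal F}(s)=\sup\{f(x)-\inf f:\ f\in\mathcal F,\ \delta(x)\ge s\},\qquad \alpha=\limsup_{s\to0}\frac{\log B_{\mathcal F}(s)}{\log(1/s)}.$$

**Theorem 1.** *Let $\mathcal K$ be any convex body. Suppose that $\mathcal F$ contains all linear functions of sufficiently small norm, and that $B_{\mathcal F}(s)<\infty$ for all $s\in(0,1]$. Then*

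$$\limsup_{T\to\infty}\frac{\log V_T(\mathcal F)}{\log T}=\max\Big\{\frac12,\ \frac\alpha{1+\alpha}\Big\},$$

*where the right side is $1$ if $\alpha=\infty$. If $\alpha<1$, then $V_T(\mathcal F)=\Theta(\sqrt T)$.*

The hypotheses hold for $\mathrm{RL}(g)$ under the standing assumption $g\succeq\mu I$ of [2], because subgradients are then uniformly bounded on compact subsets of $\mathcal X$. So the exponent depends on the metric only through the growth of the loss *values* that it permits.

To obtain rates up to constants, let $q_k=4^{-k}\phi(2^{-k})$ for $k\ge0$, and define three nondecreasing sequences:

$$Q^{\mathrm I}_n=\max_{0\le k\le n}q_k,\qquad Q^{\mathrm B}_n=\sum_{k=0}^nq_k,\qquad Q^{\mathrm C}_n=\sum_{k=0}^n\max_{k\le j\le n}q_j.$$

For any such sequence $Q$, set

$$R_T(Q)=\sup_{n\ge0}\min\{2^{-n}T,\ 2^nQ_n\}.$$

The *cylinder* is the product of the unit disc with $[-1,1]$.

**Theorem 2.** *The following hold for every profile $\phi$ and every $T\ge1$.*

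a) *On every convex body, $V_T(\mathcal H_\phi)\gtrsim R_T(Q^{\mathrm I})$ and $V_T(\mathcal E_\phi)\lesssim R_T(\nu Q^{\mathrm C})$.*

b) *The minimax regrets of $\mathcal H_\phi$, $\mathrm{RL}(g_\phi)$ and $\mathcal E_\phi$ all satisfy*

$$V_T\asymp\begin{cases}R_T(Q^{\mathrm I})&\text{on the interval }[-1,1],\\ R_T(Q^{\mathrm B})&\text{on the unit ball of any dimension }d\ge2,\\ R_T(Q^{\mathrm C})&\text{on the cylinder.}\end{cases}$$

c) *For each $d\ge3$, some body in $\mathbb R^d$ has $V_T(\mathcal E_\phi)\asymp R_T(d\,Q^{\mathrm C})$.*

Thus neither bound in (a) can be improved in general. For $\phi_p$ we have $q_k=2^{-p}2^{(p-2)k}$ when $k\ge1$, which gives the table in the introduction.

The three rates arise as follows. In a cap of width $w$, the adversary mixes a frequent mild pull toward the boundary with a rare steep push away from it. This creates mean-zero noise of variance about $w^2\phi(w)$. On the ball, the adversary can then move to a smaller cap around whichever side is winning, so the scales add up. On the cylinder, a single scale can be reused many times. On the interval, the kinks left by earlier losses compensate the learner, and only the worst scale matters.

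**Theorem 3.** *Let $\mathcal K$ be the unit ball of dimension $d\ge2$, and let $I_\phi=\int_0^1B(s)\,ds=1+\int_0^1s\,\phi(s)\,ds$.*

a) *$V_T(\mathrm{RL}(g_\phi))=\mathcal O(\sqrt T)$ if and only if $I_\phi<\infty$.*

b) *There is an algorithm that depends only on $T$ and guarantees*

$$\sup_{u\in\mathcal X}\mathrm{Reg}_u(T)\lesssim I_\phi\log(2I_\phi)\sqrt T$$

*for every profile $\phi$ and all $f_1,\dots,f_T\in\mathcal E_\phi$.*

*Remark 2.* No choice of regularizer recovers these rates from the earlier bounds. After rescaling $h$, the assumptions of [2] and [20] imply $\langle v,x-y\rangle\le\sqrt{2D_h(y,x)}$ for $v\in\partial f(x)$. Their uniform guarantee after truncation to $\mathcal K_\varepsilon$ is of order $\varepsilon T+\sqrt{T\Delta}$, where $\Delta$ is the oscillation of $h$ on $\mathcal K_\varepsilon$.

Let $w=4\varepsilon\le1$, and let $y,x,x'$ be the points of the segment $[0,x_\theta]$ at depths $w,w/2,w/4$. The loss $\ell_{\theta,w,\phi(w)}$ forces $D_h(y,x)\ge w^2\phi(w)^2/8$. Convexity gives $D_h(y,x)\le h(y)-h(x)+2[h(x')-h(x)]\le3\Delta$. For $\phi_p$ with $p>1$, the guarantee is therefore at least of order $\varepsilon T+\varepsilon^{1-p}\sqrt T$, and hence at least of order $T^{1-1/(2p)}$.

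### 5.2 Applications to stochastic optimization

Consider minimizing a convex function $f=\mathbb E[F(\cdot\,;\omega)]$ over the unit ball from $T$ independent samples. Suppose each sample is $1$-Lipschitz for $\mathrm{dist}_{g_\phi}$ and is observed in full. The error of an estimate $\hat X$ is $\mathbb E f(\hat X)-\inf f$.

**Theorem 4.**

a) *If every sample is convex, the minimax error $e_T$ satisfies*

$$\sup_{0<w\le1}w\min\big\{1,\sqrt{\phi(w)/T}\big\}\ \lesssim\ e_T\ \lesssim\ R_T(Q^{\mathrm B})/T.$$

b) *If only the mean $f$ is required to be convex, then*

$$e_T\gtrsim\sup_{0<w\le1}w\min\big\{1,\phi(w)/\sqrt T\big\}.$$

For $\phi_p$ with $p>1$ and $p\ne2$, the error in (a) is $\Theta(T^{-1/\max\{2,p\}})$. In (b) it is $\Omega(T^{-1/(2p)})$. The noisy oracle of [2] includes setting (b), so no guarantee valid for that oracle can improve on the exponent in Remark 2. The faster rates require the convexity of each observed loss.

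## 6 Concluding remarks

Convex losses can blow up almost as fast as the inverse distance to the boundary without changing the order of the regret. Beyond that point, the exponent is determined by the growth of their values, while logarithmic factors depend on the shape of the domain. We have not determined these factors on every individual body. On a general polytope, for example, Theorem 2(a) leaves a gap that is logarithmic in $T$. Losses that grow at infinity are also outside our results.

## A Profiles and cap potentials

*Proof of Proposition 1.* A hinge has the form $\psi(a_\theta)$, where $-\phi(a)\le\psi'(a)\le1$ almost everywhere and $\psi'=1$ on $(1,\infty)$. If $\mathbb B\subseteq\mathcal K$, then $|\theta|\le1$. The local Lipschitz constant of the hinge at $x$ is then at most $\phi(a_\theta(x))\le\phi(\delta(x))$, so the hinge lies in $\mathrm{RL}(g_\phi)$.

Next let $f\in\mathrm{RL}(g_\phi)$. We have $\delta(tx)=1-t(1-\delta(x))$ and $|x|\le\rho(1-\delta(x))$. Integrating along $[0,x]$ gives $f(x)-f(0)\le\rho\int_{\delta(x)}^1\phi$. Subgradients at $0$ have norm at most $1$, so $f(0)-\inf f\le\rho$. Thus $f\in\rho\,\mathcal E_\phi$.

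Finally let $\mathcal K=-\mathcal K$ and $a=a_\theta(x)$. For a hinge, $\psi(1)-\inf_{[0,\infty)}\psi\le1$. If $a\le1$, then $\psi(a)-\psi(1)\le\int_a^1\phi\le B(\delta(x))-1$. If $a>1$, then $-\theta\in\Theta$ gives $\psi(a)-\psi(1)=\langle-\theta,x\rangle\le1-\delta(x)\le B(\delta(x))-1$. ∎

*Proof of Lemma 2.* (a) Put $r=3\cdot2^{-k}$. For every vector $e$,

$$e^\top\nabla^2H_k(z)e=H_k(z)\,\frac{\langle z,e\rangle^2+r|e|^2}{r^2},$$

so $H_k$ is convex. On the ball, a width of scale $k$ satisfies $2^{-k}\le w\le2^{1-k}$. If $a_\theta(z)\le3w/2$, then

$$\tfrac12(1-|z|^2)+\tfrac12|\theta-z|^2=a_\theta(z)\le r.$$

Hence $H_k(z)\ge75\exp(-1)\ge27$ and $|\theta-z|^2\le2r$. By Cauchy–Schwarz,

$$\langle\theta,e\rangle^2\le\big(|\langle z,e\rangle|+\sqrt{2r}\,|e|\big)^2\le3\big(\langle z,e\rangle^2+r|e|^2\big).$$

Therefore $\nabla^2H_k(z)\succeq9\theta\theta^\top/r^2=4^k\theta\theta^\top\succeq\theta\theta^\top/w^2$.

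(b) By (1) and the chain rule, $\nabla^2G_k(z)\succeq7\theta\theta^\top/(a_\theta(z)+2^{-k})^2$. If $w$ has scale $j\le k$ and $a_\theta(z)\le3w/2$, the denominator is at most $(5w/2)^2\le7w^2$. Also by (1), $G_k\le7\nu\log(1+2^k)\le5\nu(k+1)$. ∎

## B Analysis of OMD

Define the stability term

$$S_t=\max_{z\in\mathcal K_\varepsilon}\big\{\langle v_t,X_t-z\rangle-D_{h_t}(z,X_t)\big\}.$$

Our starting point is the usual bound for regularized leaders [12], with the gain from shrinking kept explicit.

**Lemma B.1.** *For any vectors $v_t$ and any $u\in\mathcal K$,*

$$(1-\varepsilon)\sum_t\langle v_t,X_t-u\rangle\le h_T((1-\varepsilon)u)+\sum_t\big[S_t-\varepsilon\langle v_t,X_t\rangle\big].$$

*Proof.* Let $F_t$ be the objective in (OMD), with $h_{T+1}:=h_T$. Optimality of $X_t$ gives $F_t(z)\ge\min F_t+D_{h_t}(z,X_t)$ on $\mathcal K_\varepsilon$. Since $h_{t+1}\ge h_t$,

$$\min F_{t+1}\ge\min F_t+\langle v_t,X_t\rangle-S_t.$$

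Sum over $t$, and use $\min F_1\ge0$ and $\min F_{T+1}\le F_{T+1}((1-\varepsilon)u)$. This yields

$$\sum_t\langle v_t,X_t-(1-\varepsilon)u\rangle\le h_T((1-\varepsilon)u)+\sum_tS_t.$$

Now subtract $\varepsilon\sum_t\langle v_t,X_t\rangle$ from both sides. ∎

**Lemma B.2.** *Let $\tau>0$. If $\nabla^2h_t(z)\succeq v_tv_t^\top/\tau$ for all $z\in\mathcal K_\varepsilon$ with $0\le\langle v_t,X_t-z\rangle\le\tau$, then $S_t\le\tau/2$.*

*Proof.* It suffices to consider $z$ with $r=\langle v_t,X_t-z\rangle>0$. The function $\psi(s)=h_t(X_t+s(z-X_t)/r)$ is convex on $[0,r]$, and $\psi''(s)\ge1/\tau$ for $s\le\tau$. Hence

$$r-D_{h_t}(z,X_t)=\int_0^r[1-\psi'(s)+\psi'(0)]\,ds\le\int_0^r(1-s/\tau)_+\,ds\le\tau/2.\qquad∎$$

**Lemma B.3.** *Let $f_t\in\mathcal E_\phi$. Then $\langle v_t,X_t\rangle\ge-1$. If round $t$ is absorbed, then $S_t-\varepsilon\langle v_t,X_t\rangle\le3\varepsilon$.*

*Proof.* Assume $v_t\ne0$. We have $\langle v_t,X_t\rangle=\lambda(1-w)$, which is at least $-1$ by (3) with $s=1$.

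Take $\tau=\varepsilon\lambda\max\{1,w\}/2$. Since $\varepsilon\le\min\{1,w\}$, every $z$ considered in Lemma B.2 has $a_\theta(z)\le w+\tau/\lambda\le3w/2$. So (5) gives $S_t\le\varepsilon\lambda\max\{1,w\}/4$.

If $w\le3/4$, this is at most $\varepsilon\lambda(1-w)=\varepsilon\langle v_t,X_t\rangle$. If $w>3/4$, then (3) with $s=1/2$ gives

$$\lambda\max\{1,w\}\le4\lambda(w-1/2)\le4B(1/2)=6.$$

In that case $S_t-\varepsilon\langle v_t,X_t\rangle\le3\varepsilon/2+\varepsilon$. ∎

*Proof of Proposition 2.* A width of scale $k$ has $\min\{1,w\}\le2^{1-k}$. Therefore

$$\frac{8m}{\varepsilon w^2}\ge\frac{2^{2-k}\lambda}{\varepsilon w}\ge\frac{2\lambda\min\{1,w\}}{\varepsilon w}=\frac{2\lambda}{\varepsilon\max\{1,w\}},$$

which proves (a). Part (b) follows from convexity, Lemmas B.1 and B.3, and $\varepsilon\le1/2$. ∎

## C Upper bounds

### C.1 The ball and general bodies

Splitting the integral that defines $B$ into dyadic intervals gives

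$$m_k\le\sum_{j=0}^{k+1}2^{j-k}q_j.$$

It follows that

$$\max_{k\le n}m_k\le4Q^{\mathrm I}_{n+1},\qquad \sum_{k\le n}m_k\le4Q^{\mathrm B}_{n+1},\qquad \sum_{k\le n}\bar m_k\le5Q^{\mathrm C}_{n+1}.\tag{C.1}$$

The first two are geometric sums. For the third, note that whenever $k\le i\le n$,

$$m_i\le\sum_{j<k}2^{j-k}q_j+4\max_{k\le j\le n+1}q_j.$$

Maximize over $i$ and sum over $k$.

Combining (6), Lemma 2, Proposition 2 and (C.1), we get

$$V_T(\mathcal E_\phi)\lesssim2^{-n}T+2^nQ_{n+1}\qquad\text{for every }n\ge1,\tag{C.2}$$

with $Q=Q^{\mathrm B}$ on the ball and $Q=\nu Q^{\mathrm C}$ on any body.

This implies $V_T(\mathcal E_\phi)\lesssim R_T(Q)$. To see this, let $i$ be the least index with $2^iQ_i\ge2^{-i}T$, so that $R_T(Q)\ge2^{-i}T$. If $i\le2$, always playing $0$ gives regret at most $T\le4R_T(Q)$. Otherwise take $n=i-2$. Minimality of $i$ gives $2^nQ_{n+1}<2^{-i}T$, so the right side of (C.2) is at most $5R_T(Q)$.

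### C.2 The interval

It suffices to prove (C.2) with $Q=Q^{\mathrm I}$. Here $\Theta=\{\pm1\}$. Let $A=\max_{k\le n}m_k$.

**Types.** A round with $v_t\ne0$ has *type* $(\theta,j)$, where $j\ge0$ is the least integer with $\lambda\le2A4^j$. If the round has scale $k$, then (4) gives $\lambda\le2A4^k$. Hence $j\le k\le n$ and $w\le2^{1-j}$.

By (3) with $s=2^{-j-1}$,

$$M:=f_t(X_t)-\inf f_t+\lambda w\le2^jm_j+\lambda2^{-j-1}\le2A2^j.$$

Suppose that $2^ja_\theta(u)\ge8$. Then $j\ge1$, so $\lambda>A4^j/2$ and $\lambda a_\theta(u)\ge2M$. Since $\langle v_t,X_t-u\rangle=\lambda(a_\theta(u)-w)$, we obtain

$$f_t(X_t)-f_t(u)\le M-\lambda w\le\langle v_t,X_t-u\rangle-\tfrac14A4^ja_\theta(u).\tag{C.3}$$

**Regularizer.** For $0\le j\le n$, set

$$\Lambda=100A/\varepsilon,\qquad \eta_j=2^{(j-n)/2},\qquad r_{\theta,j}=2^ja_\theta/3.$$

Let $L_0=0$ and $L_j=300\cdot2^{n-j}$ for $j\ge1$. Call $(\theta,j)$ *active* at time $t$ if it occurred at least $L_j$ times before $t$. Run (OMD) with

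$$h_t=\Lambda\sum_{\theta,j}\eta_j\exp(-r_{\theta,j})+\Lambda\sum_{(\theta,j)\text{ active}}\big(\exp(-r_{\theta,j})-1+r_{\theta,j}\big).$$

These functions are nonnegative, convex and nondecreasing in $t$.

**Stability.** Consider a round of type $(\theta,j)$. On $\{a_\theta\le3\cdot2^{-j}\}$, the second derivative of $\Lambda\exp(-r_{\theta,j})$ is at least $\Lambda4^j/25\ge2\lambda/\varepsilon$. So the round is absorbed if its type is active.

Otherwise Lemma B.2 applies with $\tau=\varepsilon\lambda/(2\eta_j)$, because $\varepsilon/\eta_j\le2^{-j}$ gives $w+\tau/\lambda\le3\cdot2^{-j}$. Hence $S_t\le\varepsilon A4^j/(2\eta_j)$. There are at most $L_j$ such rounds of this type, and they contribute at most $150A\eta_j/\varepsilon$ to $\sum_tS_t$.

We have $\sum_j\eta_j<4$ and $a_\theta((1-\varepsilon)u)\le a_\theta(u)+\varepsilon$. Lemmas B.1 and B.3 therefore give, with a universal constant $C$,

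$$\sum_t\langle v_t,X_t-u\rangle\le6\varepsilon T+C\Lambda+\frac{2\Lambda}3\sum_{(\theta,j)\text{ active at }T}2^j\big(a_\theta(u)+\varepsilon\big).$$

**Cancellation.** In the last sum, the terms $2^j\varepsilon$ add up to at most a universal constant. So do the terms $2^ja_\theta(u)$ that are smaller than $8$. Each remaining term contributes $\frac{200}3A2^{n+j}a_\theta(u)$. Its type occurred at least $L_j$ times, so (C.3) subtracts at least $75A2^{n+j}a_\theta(u)$ from the regret. Thus $\mathrm{Reg}_u(T)\lesssim\varepsilon T+A/\varepsilon$, and (C.1) gives (C.2). ∎

### C.3 Unknown profiles

*Proof of Theorem 3(b).* Let $n=\max\{1,\lceil\log_2\sqrt T\rceil\}$. Keep estimates $\hat m_k$ for $0\le k\le n$, initially equal to $2^{k-n}$. Run (OMD) with $h_t=(8/\varepsilon)\sum_k\hat m_kH_k$. If a round of scale $k$ has $\lambda w>2^{k+1}\hat m_k$, *reject* it: use $0$ in place of $v_t$ in the update, and double $\hat m_k$.

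By Proposition 2(a), all other rounds are absorbed. By (4), a doubling occurs only when $\hat m_k<m_k$, so $\hat m_k\le2^{k-n}+2m_k$ throughout. Let $W=\sum_{k\le n}m_k$. Since $B$ is nonincreasing, $1\le W\le4I_\phi$. Lemmas B.1 and B.3, applied to the modified vectors, bound the regret of the accepted rounds by a constant times $\varepsilon T+W/\varepsilon$.

At scale $k$ there are at most $1+n-k+\log_2W$ rejections. By (4), each costs at most $2^km_k$. Their total cost is at most

$$2^n\sum_{k\le n}m_k2^{k-n}(1+n-k+\log_2W)\le2^nW(1+\log_2W).$$

The claim follows from $\sqrt T\le2^n\le2\sqrt T$. ∎

## D Lower bounds

**Definition D.1.** A *cap tree* with widths $w_1,\dots,w_J\in(0,1]$ is a family of points $u_\xi\in\mathcal K$, indexed by $\xi\in\{\pm1\}^J$, with the following property. For each $j$ and each prefix $(\xi_1,\dots,\xi_{j-1})$, there are $\theta\in\Theta$ and $b\in\mathbb R$ such that every $\xi$ with this prefix satisfies

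$$a_\theta(u_\xi)\le w_j,\qquad \xi_j\big(a_\theta(u_\xi)-b\big)\ge w_j/10.$$

The *energy* of the tree is $E=\sum_jw_j^2\phi(w_j)$.

**Lemma D.1.** *If $\mathcal K$ has a cap tree of energy $E$ whose widths are all at least $\varepsilon>0$, then*

$$V_T(\mathcal H_\phi)\ge\tfrac1{20}\min\{\varepsilon T,\ E/(2\varepsilon)\}.$$

*Proof.* Split the horizon into consecutive phases of lengths $T_1,\dots,T_J\ge0$. In phase $j$, take the $\theta$ and $b$ of the prefix built so far, and let $\lambda_j=\min\{T_j,\phi(w_j)\}$. Play the losses $\ell_{\theta,w_j,\zeta_t}$, where the $\zeta_t\in\{-1,\lambda_j\}$ are independent with mean zero. Let $Z_j$ be their sum over the phase. Set $\xi_j=1$ if $Z_j\ge0$, and $\xi_j=-1$ otherwise.

The learner's conditional expected loss in each round is $(a_\theta(X_t)-w_j)_+\ge0$. The final point $u_\xi$ lies in every cap used, so its loss in phase $j$ is

$$Z_j\big(w_j-a_\theta(u_\xi)\big)\le Z_j(w_j-b)-w_j|Z_j|/10.$$

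The first term has mean zero, because $b$ is determined before the phase. Hinges are continuous on $\mathcal K$, so comparators on the boundary are allowed.

If $T_j\ge1$, then $\mathbb E\zeta_t^2=\lambda_j$ and $\mathbb E\zeta_t^4\le\lambda_j^3$. Hence $\mathbb EZ_j^4\le T_j\lambda_j^3+3T_j^2\lambda_j^2\le4T_j^2\lambda_j^2$. Hölder's inequality gives

$$\mathbb E|Z_j|\ge\frac{(\mathbb EZ_j^2)^{3/2}}{(\mathbb EZ_j^4)^{1/2}}\ge\tfrac12\sqrt{T_j\lambda_j}.$$

So $V_T(\mathcal H_\phi)\ge\frac1{20}\sum_jw_j\sqrt{T_j\lambda_j}$.

Let $N_j=\lfloor w_j^2\phi(w_j)/\varepsilon^2\rfloor\ge1$. For either value of $\lambda_j$, we have $w_j\sqrt{T_j\lambda_j}\ge\varepsilon\min\{T_j,N_j\}$. Choose the phase lengths so that $\sum_j\min\{T_j,N_j\}=\min\{T,\sum_jN_j\}$. The claim follows from $\sum_jN_j\ge E/(2\varepsilon^2)$. ∎

**Lemma D.2.** *Cap trees exist with the following widths.*

a) *On any body: any single width $w_1\le1$.*

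b) *On the unit ball with $d\ge2$: any widths with $w_1\le1$ and $w_{j+1}\le w_j/16$.*

c) *On the cylinder: any widths with $w_j\le16^{1-j}$.*

*Proof.* (a) Take any $\theta$, and let $u_{-1}=x_\theta$, $u_{+1}=(1-w_1)x_\theta$ and $b=w_1/2$.

(b) We work on a great circle. Put $l_j=\sqrt{2w_j}$, so that $l_{j+1}\le l_j/4$. Place $u_\xi$ at angle $\frac34\sum_{i:\xi_i=1}l_i$. For a prefix of length $j-1$, let $\theta$ be the unit vector at angle $\frac34\sum_{i<j:\xi_i=1}l_i$.

The angle between $\theta$ and $u_\xi$ lies in $[0,l_j/4]$ if $\xi_j=-1$, and in $[3l_j/4,l_j]$ if $\xi_j=1$. Hence $a_\theta(u_\xi)\le1-\cos l_j\le w_j$. The values of $a_\theta$ in the two cases are separated by at least

$$\cos(l_j/4)-\cos(3l_j/4)=2\sin(l_j/2)\sin(l_j/4)\ge l_j^2/\pi^2\ge w_j/5.$$

Take $b$ to be the midpoint of this gap.

(c) Start from the tree of (b) on the disc, with widths $16^{1-j}$. Replace each $u_\xi$ by $(u_\xi,1)$. At level $j$, put $\mu=16^{j-1}w_j\le1$ and replace $\theta$ by $\theta'=(\mu\theta,1-\mu)\in\Theta$. Then $a_{\theta'}(u_\xi,1)=\mu\,a_\theta(u_\xi)$, so the tree conditions hold with $\mu b$ in place of $b$. ∎

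*Proof of Theorem 2.* The upper bounds were proved in Appendix C. For the lower bounds, fix $n\ge0$. By Lemma D.1, it suffices to find cap trees with widths at least $2^{-n}$ and energy of order $Q_n$.

* On any body, the best single width $2^{-k}$ with $k\le n$ has energy $Q^{\mathrm I}_n$.
* On the ball, use the widths $2^{-k}$ for all $k\le n$ in one residue class modulo $4$. The best class has energy at least $Q^{\mathrm B}_n/4$.
* On the cylinder, for each $j\ge1$ with $4(j-1)\le n$, take $w_j=2^{-k}$ where $k$ maximizes $q_k$ over $4(j-1)\le k\le n$. Since $\max_{i\le k\le n}q_k$ is nonincreasing in $i$, the energy is at least $Q^{\mathrm C}_n/4$.

Together with Proposition 1, this proves (a) and (b).

For (c), take the product of $\lfloor d/3\rfloor$ cylinders and at most two intervals. Concatenate the trees of the cylinder factors, using tuples of their points and directions supported on one factor at a time. The resulting cap tree has energy at least $\lfloor d/3\rfloor Q^{\mathrm C}_n/4$. The body is centrally symmetric, so $\mathcal H_\phi\subseteq\mathcal E_\phi$. The upper bound is (a) with $\nu=d$. ∎

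*Proof of Theorem 3(a).* Since $\phi$ is monotone, $I_\phi<\infty$ if and only if $Q=Q^{\mathrm B}$ is bounded. If $Q_n\le A$ for all $n$, then $R_T(Q)\le\sqrt{AT}$. Conversely, at $T=\lceil4^nQ_n\rceil$ we have $R_T(Q)\ge2^nQ_n\ge\sqrt{TQ_n/2}$. So $R_T(Q)/\sqrt T$ is unbounded whenever $Q$ is. Now apply Theorem 2(b). ∎

## E Arbitrary loss classes

Let $\mathcal F$ be as in Theorem 1. Choose $\kappa>0$ so that $-\kappa\langle\theta,\cdot\rangle\in\mathcal F$ for all $\theta\in\Theta$. Additive constants do not affect regret, so the adversary may play $\kappa a_\theta$. The next lemma shows that small regret forces slow growth.

**Lemma E.1.** *Suppose $V_T(\mathcal F)<R$ and $s_0:=2R/(\kappa T)<1$. Then*

$$B_{\mathcal F}(s_0)\le B_{\mathcal F}(1)+2R\lceil\log_2(1/s_0)\rceil.$$

*Proof.* Fix a learner whose regret is at most $R$. Since $0\in\mathcal F$, this bound also holds after every earlier round.

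Let $f\in\mathcal F$, normalized so that $\inf f=0$, and let $\delta(x)\ge s_0$. We may assume that $f$ has a nonzero subgradient $\lambda\theta$ at $x$, since otherwise $f(x)=0$. Define

$$\Gamma(s)=\inf\{f(z):z\in\mathcal X,\ a_\theta(z)\le s\}.$$

Since $a_\theta(x)\ge s_0$, the subgradient inequality gives $\Gamma(s_0)\ge f(x)$. For $s\ge1$ we have $\Gamma(s)\le f(0)\le B_{\mathcal F}(1)$. It therefore suffices to show that $\Gamma(s)-\Gamma(2s)\le2R$ for all $s\ge s_0$.

Play $\kappa a_\theta$ until the first round $t$ in which the learner chooses a point with $a_\theta(X_t)\le s$. Since $\inf a_\theta=0$, each earlier round adds at least $\kappa s$ to the regret. Because $\kappa sT\ge2R$, such a round $t\le T$ exists, and $\kappa s(t-1)\le R$. In round $t$, play $f$. For every $u$ with $a_\theta(u)\le2s$,

$$R\ge\mathrm{Reg}_u(t)\ge\Gamma(s)-f(u)-\kappa s(t-1)\ge\Gamma(s)-f(u)-R.$$

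Taking the infimum of $f(u)$ proves the claim. ∎

*Proof of Theorem 1.* We begin with the upper bound. Playing $0$ gives $V_T\le TB_{\mathcal F}(1)$, which suffices if $\alpha=\infty$. Otherwise take any $p>1+\alpha$. Then $B_{\mathcal F}(s)=\mathcal O(s^{1-p})$, so $\mathcal F\subseteq C\mathcal E_{\phi_p}$ for some $C$. By Theorem 2(a), the regret exponent is at most $\max\{1/2,1-1/p\}$, and $V_T=\mathcal O(\sqrt T)$ if $p<2$. Now let $p\downarrow1+\alpha$.

For the lower bound, a small linear function multiplied by independent random signs gives $V_T=\Omega(\sqrt T)$. Suppose next that $V_T<T^\gamma$ for all large $T$, where $\gamma<1$. Lemma E.1 gives $B_{\mathcal F}(s_T)=\mathcal O(T^\gamma\log T)$ at $s_T=2T^{\gamma-1}/\kappa$. Since $B_{\mathcal F}$ is monotone and $s_{T+1}/s_T\to1$, it follows that $\alpha\le\gamma/(1-\gamma)$. Equivalently, $\gamma\ge\alpha/(1+\alpha)$. ∎

## F Stochastic optimization

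*Proof of Theorem 4.* For the upper bound in (a), run the algorithm of Appendix C.1 on the samples and let $\bar X$ be the average iterate. Each $X_t$ is independent of the $t$-th sample. By Jensen's inequality, for every $u$,

$$\mathbb Ef(\bar X)-f(u)\le\mathbb E[\mathrm{Reg}_u(T)]/T\lesssim R_T(Q^{\mathrm B})/T.$$

For the lower bounds, fix $\theta$ and $w$, and let $\lambda=\phi(w)$. We use samples $\ell_{\theta,w,\zeta}$ given by the formula in (2), with a random $\zeta\in[-\lambda,\lambda]$. Each is $1$-Lipschitz for $\mathrm{dist}_{g_\phi}$, and it is convex when $\zeta\ge-1$.

Consider two laws for $\zeta$, with means $\pm\eta$, where $0<\eta\le1/6$. The mean losses $f_\pm=\ell_{\theta,w,\pm\eta}$ are convex. They satisfy $\inf f_+=0$, $\inf f_-=-\eta w$ and $f_++f_-\ge0$. So at every point the two optimality gaps add up to at least $\eta w$. If the two laws of the $T$ samples are within $1/2$ in total variation, every estimator has error at least $\eta w/4$ under one of them.

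We use the bound $\mathrm{KL}(\mathrm{Ber}(b)\,\|\,\mathrm{Ber}(b'))\le(b-b')^2/(b'(1-b'))$.

* For (a), let $\zeta\in\{-1,\lambda\}$ with $\mathbb P(\zeta=\lambda)=(1\pm\eta)/(1+\lambda)$. The divergence per sample is at most $16\eta^2/\lambda$. Take $\eta=\frac16\min\{1,\sqrt{\lambda/T}\}$.
* For (b), let $\zeta\in\{-\lambda,\lambda\}$ with $\mathbb P(\zeta=\lambda)=(1\pm\eta/\lambda)/2$. The divergence per sample is at most $16\eta^2/\lambda^2$. Take $\eta=\frac16\min\{1,\lambda/\sqrt T\}$.

In both cases the total divergence is at most $4/9$. By Pinsker's inequality the total variation distance is below $1/2$, and the lower bounds follow. ∎
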